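# Stable estimation under non-ignorable logistic missingness from smoothness of the outcome density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a logistic model for non-ignorable missingness, inverse probability weighting (IPW) equations contain an empirical moment-generating function and are unstable. Li, Qin and Liu concluded that a regression model for the outcome is needed. We show that smoothness of the outcome density can replace both the regression model and the instrument.

Let $\gamma$ be the coefficient of the outcome in the logistic model, and suppose that the conditional characteristic function of the outcome is $O(e^{-a|t|})$ for a known $a$. Assume that the parameter space is compact with $a|\gamma|>\pi$, that the outcome density does not vanish at the nearest complex pole of the logistic function, and that any covariates are non-degenerate with finite variance. Then IPW equations with bounded, oscillating weights estimate all the coefficients, up to a common sign, at the rate $n^{-\{1-\pi/(a|\gamma|)\}/2}$. This rate is minimax optimal. If the outcome has an additive Gaussian component, the rate is $n^{-1/2+o(1)}$. No moment of the outcome is needed, and the estimator tolerates small perturbations of the data law in total variation. If $a|\gamma|\le\pi$, no estimator is uniformly consistent, even with an instrument.

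Outside one explicit ambiguous case the sign is also recovered. With bounded covariates, the distribution function of the outcome is then estimated at the same rate, and so is its mean under the usual IPW variance condition.

## 1. Introduction

Let $Y$ be an outcome that is recorded only when $R=1$, and let $X\in\mathbb R^d$ be a fully observed covariate. We allow $d=0$. The standard model for non-ignorable missingness is

$$
\operatorname{pr}(R=1\mid x,y)=\frac1{1+\exp\{L_{\theta_0}(x,y)\}},\qquad L_\theta(x,y)=\alpha+x^\top\beta+\gamma y, \tag{1}
$$

with $\theta=(\alpha,\beta^\top,\gamma)^\top$. Two difficulties arise when the law of $Y$ given $X$ is not modelled.

The first is identification. Most work assumes an instrument, a covariate that predicts $Y$ but is excluded from (1) (Wang, Shao and Kim, 2014; Shao and Wang, 2016). Recent analyses also rely on one (Cheng et al., 2026; Lee, Morikawa and Kim, 2026), and Bücker (2026) studies the cost of a weak one. Miao, Ding and Geng (2016) obtained identification without an instrument for normal outcomes and some finite mixtures. They also gave counterexamples for nonparametric outcome laws.

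The second is stability. IPW and its refinements (Qin, Leung and Shao, 2002; Ai, Linton and Zhang, 2020; Morikawa and Kim, 2021) involve averages of $e^{\gamma Y}$ over the respondents. Li, Qin and Liu (2025) traced the erratic behaviour of such methods to this empirical moment-generating function (MGF), and argued that the outcome regression has to be modelled. Their location-shift model for the respondents removes the MGF from the estimation of $(\beta,\gamma)$. The intercept and the outcome mean still require the MGF of the residuals.

We show that one condition can remove both difficulties: sufficient smoothness of the outcome density as a function of $y$. The density may depend on $x$ in an arbitrary measurable way, and its tails are unrestricted. The logistic function has complex poles, and a smooth density passes them on to the density of the respondents. Their position determines $\theta_0$ up to sign and can be estimated from bounded statistics (Section 2). We construct such an estimator, prove that its rate is optimal, and find the exact amount of smoothness that is needed (Section 3). The rate improves as $|\gamma_0|$ grows, which is the regime in which ordinary IPW deteriorates.

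Several ingredients have precedents. Analytic densities are used for identification in bunching designs (Song, 2024). The smoothness of Gaussian mixtures underlies tests for selective reporting (Elliott, Kudrin and Wüthrich, 2022; Faridani, 2025). Butucea and Matias (2005) and Cai and Jin (2010) estimate noise parameters from high frequencies of the empirical characteristic function. Our treatment of covariates follows Bierens (1982), and the lower bound uses classical approximation by band-limited functions (Achieser, 1956). To our knowledge, the estimator, the threshold and the rates are new. All proofs are in the Appendix.

## 2. Bounded inverse probability weighting equations

We first describe the idea informally, without covariates and with $\gamma_0>0$. Let $f$ be the density of $Y$. For any bounded function $\psi$,

$$
E\{R(1+e^{L_{\theta_0}})\psi(Y)\}=E\{\psi(Y)\}.
$$

Ordinary IPW takes $\psi$ free of $Y$, so that the right side is known. The exponential weight is then left undamped.

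The right side is also known, almost exactly, when $f$ is smooth and $\psi$ oscillates quickly: it is nearly zero. Such a $\psi$ may decay as fast as a Gaussian density. Fix $w>0$ and put

$$
W(\ell)=e^{-\ell^2/(2w^2)},\qquad K(\ell)=(1+e^\ell)W(\ell).
$$

On the real line $0<K\le 1+e^{w^2/2}$. For a large frequency $T$, consider the estimating function

$$
R\,K(L_\theta)\exp(iTL_\theta/\gamma). \tag{2}
$$

It is bounded uniformly in $\theta$. If the characteristic function of $Y$ decays like $e^{-a|t|}$, its mean at $\theta_0$ is $O(e^{-aT})$.

At another $\theta$, the mean is a Fourier integral containing $f(1+e^{L_\theta})/(1+e^{L_{\theta_0}})$. The denominator vanishes at $\zeta=(-\alpha_0+i\pi)/\gamma_0$. By the residue theorem, the leading term of the mean has modulus proportional to

$$
e^{-\pi T/\gamma_0}\,|f(\zeta)K\{L_\theta(\zeta)\}|.
$$

When $a\gamma_0>\pi$, this decays more slowly than $e^{-aT}$. If $f(\zeta)\ne0$, it vanishes only when $\theta$ is an odd multiple of $\theta_0$. The extra roots are therefore known in advance, and the root we want is the one with the smallest $|\gamma|$.

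## 3. Semiparametric approach

Assume (1) with $\gamma_0\neq0$, and write $L_0=L_{\theta_0}$. In place of a regression model, assume that

$$
|E(e^{itY}\mid X=x)|\le B\chi(t)\quad\text{for all }t\text{ and }x. \tag{3}
$$

We treat two choices of $\chi$.

* **Analytic case:** $\chi(t)=e^{-a|t|}$. This covers Cauchy, Student, logistic and Gumbel laws with scale bounded below, and their mixtures.
* **Gaussian case:** $\chi(t)=e^{-\sigma^2t^2/2}$, for which we set $a=\infty$. This covers $Y=Y_0+\sigma N$, where $N$ is standard normal and independent of $(X,Y_0)$, and the law of $(X,Y_0)$ is arbitrary.

By Fourier inversion, the conditional density $f(\cdot\mid x)$ extends analytically to the strip $|\operatorname{Im}z|<a$. It is bounded on each narrower strip, uniformly in $x$.

### 3.1 Parameter identifiability

The data determine the law of $X$ and the function $q(y\mid x)=f(y\mid x)\operatorname{pr}(R=1\mid x,y)$. For identification, the covariate effect in (1) need not be linear.

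**Theorem 1.** *Fix $a\in(0,\infty]$. Consider all full-data laws for which $f(\cdot\mid x)$ is analytic in $|\operatorname{Im}z|<a$ and $\operatorname{pr}(R=1\mid x,y)=1/[1+\exp\{h(x)+\gamma y\}]$ for some measurable $h$. Take an observed-data law generated by one of them, with slope $\gamma_0\ne0$.*

*(a) If $q(\cdot\mid X)$ has a pole in the strip with positive probability, at most two of these full-data laws generate it.*

*(b) Otherwise, every $\gamma$ between $0$ and $\gamma_0$ is the slope of such a law.*

For estimation we return to (1) and use the pole nearest to the real line. Put

$$
\theta_*=\operatorname{sign}(\gamma_0)\,\theta_0,\qquad L_*=L_{\theta_*},\qquad \rho=\frac{\pi}{|\gamma_0|},\qquad \zeta(x)=-\frac{\alpha_0+x^\top\beta_0}{\gamma_0}+i\rho,
$$

so that $L_*\{x,\zeta(x)\}=i\pi$.

Let $\nu$ be the law of $d$ independent standard Cauchy variables. For functions of $v\in\mathbb R^d$, let $\|\cdot\|$ denote the norm of $L^2(\nu)$. For a full-data law $P$ with $\rho<a$, define

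$$
\lambda(P)=\min_{u\in\mathbb R^{d+1},\,|u|=1}\Big\|E\big[(1,X^\top)u\;f\{\zeta(X)\mid X\}\,e^{iv^\top X}\big]\Big\|.
$$

When $d=0$, this is $|f(\zeta)|$. In general, $\lambda(P)>0$ unless $f\{\zeta(X)\mid X\}=0$ almost surely outside some hyperplane.

Suppose that $X$ is not confined to a hyperplane. Then $\lambda(P)>0$ whenever the densities have no zeros in the strip, as for normal and Student laws. Moreover, for any law of $(X,Y)$ satisfying (3) and any slopes with $\rho<a$, we have $\lambda(P)>0$ for almost every intercept. This follows from Fubini's theorem, because zeros of analytic functions are isolated.

**Assumption 1.** The set $\Theta\subset\mathbb R^{d+2}$ is compact and convex. On it, $0<\underline\gamma\le\gamma\le\bar\gamma$, and $a\underline\gamma>\pi$. The law $P$ satisfies (1) and (3), with $\theta_*\in\Theta$, $E|X|^2\le B$ and $\lambda(P)\ge\lambda>0$.

Let $\mathcal P$ be the class of such laws for given $(\Theta,\chi,B,\lambda)$. Let $P^o$ denote the law of $(X,R,RY)$ under $P$.

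### 3.2 Estimation of model parameters and the outcome distribution

Write $\mathbb P_n$ for the sample average. Combining (2) with the functions $e^{iv^\top X}$, define

$$
\Psi_n(\theta)(v)=\mathbb P_n\big[R\,K(L_\theta)\exp(iTL_\theta/\gamma+iv^\top X)\big],\qquad D_n(\theta)=\|\Psi_n(\theta)\|.
$$

With $L_j=L_\theta(X_j,Y_j)$, the criterion has the closed form

$$
D_n^2(\theta)=\frac1{n^2}\sum_{j,k}R_jR_kK(L_j)K(L_k)\cos\{T(L_j-L_k)/\gamma\}\,e^{-|X_j-X_k|_1}.
$$

Choose a tolerance $\eta=\eta_n\ge n^{-1/2}$ with $\eta\to0$. The usual choice is $n^{-1/2}$, and larger values allow for misspecification. Our estimator of $\theta_*$ is

$$
\hat\theta\in\arg\min_{\theta\in\Theta}\{D_n(\theta)+\eta T\gamma\}. \tag{4}
$$

A minimizer always exists. The penalty excludes the multiples $3\theta_*,5\theta_*,\dots$.

Let $b(T)=\sup_{0\le c\le\bar\gamma/w}E\chi(T+cN)$, with $N$ standard normal. We require $T=T_n$ to satisfy

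$$
T\to\infty,\qquad b(T)=O(\eta),\qquad \eta\,e^{\pi T/\underline\gamma}\,T^{d+2}\to0. \tag{5}
$$

In the analytic case $b(T)\le\exp\{-aT+a^2\bar\gamma^2/(2w^2)\}$. In the Gaussian case $b(T)\le\exp\{-T^2/(2\kappa_w^2)\}$, where $\kappa_w^2=\sigma^{-2}+\bar\gamma^2/w^2$. Hence (5) holds for

$$
T=a^{-1}\log(1/\eta)\qquad\text{and}\qquad T=\kappa_w\{2\log(1/\eta)\}^{1/2}, \tag{6}
$$

respectively. In the Gaussian case, $T=\{\log(1/\eta)\}^{3/4}$ also satisfies (5) and does not involve $\sigma$.

If the sign of $\gamma_0$ is known, call it $\hat s$. Otherwise let $\hat s\in\{-1,1\}$ minimize

$$
\Big\|\mathbb P_n\big[\{R+R\min(e^{sL_{\hat\theta}},T)-1\}e^{iv^\top X}\big]\Big\|. \tag{7}
$$

Put $\hat L=\hat sL_{\hat\theta}$. We estimate $\tau=E(Y)$ by $\hat\tau=\mathbb P_n\{R(1+e^{\hat L})Y\}$, and $F(y)=\operatorname{pr}(Y\le y)$ by

$$
\hat F(y)=\begin{cases}\mathbb P_n\{R(1+e^{\hat L})1(Y\le y)\},&\hat s=1,\\ 1-\mathbb P_n\{R(1+e^{\hat L})1(Y>y)\},&\hat s=-1.\end{cases}
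$$

Thus $\hat F$ never uses the tail in which the weights grow.

### 3.3 Asymptotics

Put $r_n=\eta e^{\rho T}$. In the main result the data need only be close to the model.

**Theorem 2.** *Suppose that Assumption 1 and (5) hold. Let the observations be independent draws from a law $Q$ that satisfies $E_Q|X|^2\le B$ and is within total variation distance $\eta$ of $P^o$. Then*

$$
|\hat\theta-\theta_*|=O_p(r_n),
$$

*uniformly over $P\in\mathcal P$ and over all such $Q$. In particular, for $\eta=n^{-1/2}$ and the choices (6),*

$$
r_n=n^{-\frac12\left(1-\frac{\pi}{a|\gamma_0|}\right)}\ \ \text{(analytic case)},\qquad r_n=n^{-1/2}\exp\Big(\frac{\pi\kappa_w}{|\gamma_0|}\sqrt{\log n}\Big)\ \ \text{(Gaussian case)}.
$$

The law $Q$ may reflect outliers, an inexact link, or a small rough component of the density. A perturbation of size $\eta$ costs at most order $\eta^{1-\rho/a}$ in the analytic case and $\eta^{1-o(1)}$ in the Gaussian case.

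To state the limit distribution, let $Z=(1,X^\top,Y)^\top$ and define

$$
J(v)=\frac{2\pi i}{\gamma_0}e^{\pi^2/(2w^2)}E\big[f\{\zeta(X)\mid X\}\,(1,X^\top,\zeta(X))^\top e^{iv^\top X}\big],\qquad \Gamma(x)=\int\bar J(v)e^{iv^\top x}\nu(dv),
$$

$$
A=\operatorname{Re}\int J\bar J^\top d\nu,\qquad \Omega=\tfrac12E\big[R\,K^2(L_*)\operatorname{Re}\{\Gamma(X)\bar\Gamma(X)^\top\}\big],\qquad\Sigma=A^{-1}\Omega A^{-1}.
$$

**Theorem 3.** *Fix $P\in\mathcal P$. Let $Q=P^o$ and $\eta=n^{-1/2}$, and assume (5).*

*(a) If $\theta_*$ is interior to $\Theta$ and $b(T)=o(n^{-1/2})$, then $A$ and $\Omega$ are positive definite and $(\hat\theta-\theta_*)/r_n\to N(0,\Sigma)$ in distribution.*

*(b) Unless $E(e^{-L_0}\mid X)=1$ almost surely, rule (7) selects the sign of $\gamma_0$ with probability tending to one.*

*(c) Suppose that $X$ is bounded, and that either the sign is known or (b) applies. Then $\hat F(y)-F(y)=O_p(r_n)$ for each $y$. If also $E\{(1+Y^2)(1+e^{L_0})\}<\infty$, then $\hat\tau-\tau=O_p(r_n)$. If in addition the conditions of (a) hold, then $(\hat\tau-\tau)/r_n\to N(0,g^\top\Sigma g)$ in distribution, where $g=E\{(1-R)YZ\}$.*

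In the case excluded in (b), the density $fe^{-L_0}$ and the parameter $-\theta_0$ produce the same observed-data law. This is the sign ambiguity exhibited by Wang, Shao and Kim (2014) and Miao, Ding and Geng (2016).

Bounded summands also give a confidence set that is valid at every sample size. For $0<p<1$, let

$$
\mathcal C_n=\Big\{\theta\in\Theta:\ D_n(\theta)\le(1+e^{w^2/2})\Big[B\,b(T)+\frac{1+\sqrt{2\log(1/p)}}{\sqrt n}\Big]\Big\}.
$$

**Proposition 1.** *Let $Q=P^o$. Under (1), (3) and $\theta_*\in\Theta$ alone, $\operatorname{pr}(\theta_*\in\mathcal C_n)\ge1-p$ for all $n$ and $T$. If Assumption 1 and (5) also hold, all points of $\mathcal C_n$ with $\gamma\le2|\gamma_0|$ lie within $O_p(r_n)$ of $\theta_*$.*

### 3.4 Optimality

The lower bounds hold near ordinary normal regression models. Let $P_0$ satisfy (1) with $\gamma_0>0$. Under $P_0$, let $X$ be bounded and not confined to a hyperplane, and let $Y\mid X\sim N\{m(X),V\}$ with $m$ bounded. We use the Hellinger distance $\{\int(\sqrt{dP}-\sqrt{dQ})^2\}^{1/2}$.

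**Theorem 4.** *In each case below there are constants $B,\lambda,c>0$ such that, for all small $\eta$, there is a law $P_\eta$ with the following properties. It satisfies (1) with slopes $\beta_0$ and $\gamma_0+\delta$. Both $P_0$ and $P_\eta$ satisfy (3). The Hellinger distance between $P_\eta^o$ and $P_0^o$ is at most $\eta/2$.*

*(a) In the analytic case, with $a\underline\gamma>\pi$ and $\theta_0$ interior to $\Theta$, we have $\delta=c\,\eta^{1-\rho/a}$ and $P_0,P_\eta\in\mathcal P$.*

*(b) In the Gaussian case, with $V>\sigma^2$, $0<\kappa<(\sigma^{-2}-V^{-1})^{1/2}$ and $\theta_0$ interior to $\Theta$, we have $\delta=c\,\eta\exp[\rho\kappa\{2\log(1/\eta)\}^{1/2}]$ and $P_0,P_\eta\in\mathcal P$.*

*(c) In the analytic case with $a\gamma_0\le\pi$, we have $\delta=c$.*

*Consequently, for $\eta=n^{-1/2}$, every estimator of $\gamma$ errs by at least $\delta/2$ with probability at least $1/4$ under $P_0$ or under $P_\eta$.*

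By part (a), the analytic rate in Theorem 2 is minimax up to a constant, for large $B$ and small $\lambda$. Its dependence on the size of the perturbation is also optimal, because $Q=P_0^o$ is admissible for both laws.

In the Gaussian case, $\kappa_w\to1/\sigma$ as $w\to\infty$, while $\kappa$ may approach $1/\sigma$ as $V\to\infty$. Hence $\pi/(|\gamma_0|\sigma)$ is the infimum of the coefficients of $\sqrt{\log n}$ that are attainable for all $B$ and $\lambda$. Part (c) shows that the threshold $a|\gamma_0|=\pi$ is exact.

**Remark 1.** The two laws share $\beta_0$, so these bounds persist when an instrument is known. With covariates, the construction places a small mass far in the unobserved tail. It therefore does not contradict root-$n$ results that assume both an instrument and tail bounds. Without covariates no such mass is needed.

## 4. Examples

**Example 1.** Li, Qin and Liu (2025, Section 2) illustrate the failure of IPW with $Y=X_1+X_2+\epsilon$ and $L_0=-1-X_1+3Y$. Here $X_1,X_2,\epsilon$ are independent centred normals with variances $2,1,1$. The ordinary weight $R(1+e^{L_0})$ has second moment $1+e^{12}$, whereas for $w=1$ the weights in (2) are below $2.65$. Assumption 1 holds with $\sigma=1$, and $E(e^{-L_0}\mid X)$ is not constant. All four coefficients are therefore estimated at rate $n^{-1/2+o(1)}$, without knowing that $X_2$ is an instrument.

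**Example 2.** Let $Y=m(X)+\epsilon$, where $m$ is arbitrary and $\epsilon$ is an independent Student variable with five degrees of freedom. Let $X$ be non-degenerate with finite variance, and let $\gamma_0=3$. The ordinary weight has no finite moment of order above one. Condition (3) holds for every $a<\sqrt5$, so for $\underline\gamma>\pi/\sqrt5$ Theorem 2 gives the rate $n^{-0.26}$.

**Example 3.** If the law of the *respondents* is a finite normal mixture, then $q$ has no poles and $\lambda(P)=0$. Theorem 2 does not apply. The designs in Section 4 of Li, Qin and Liu (2025) are of this kind, and their method does apply there.

## 5. Concluding remarks

Stable estimation of a logistic missingness model does not require a regression model or an instrument. Under Assumption 1, smoothness of the outcome density is enough. Below the threshold $a|\gamma_0|=\pi$, smoothness gives no uniform guarantee, which supports the caution urged by Li, Qin and Liu.

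The method has limitations. It uses the logistic form in an essential way, and it does not cover $\gamma_0=0$. In the analytic case it needs a known value of $a$ for which (3) holds. The criterion (4) is not convex, and we have not studied its numerical performance. Finally, the mean depends on the unobserved tail even when $\theta_0$ is known, so it retains a moment condition that the coefficients and the distribution function do not need.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Any law that generates $q$ satisfies

$$
f(y\mid x)=q(y\mid x)\{1+e^{h(x)+\gamma y}\},\qquad e^{h(x)}\int q(y\mid x)e^{\gamma y}dy=\operatorname{pr}(R=0\mid x). \tag{8}
$$

It is therefore determined by its slope.

(a) Suppose that three laws with distinct slopes generate $q$. Choose $x$ such that (8) holds for all three and $q(\cdot\mid x)$ has a pole $z_0$ in the strip. Each $f$ is analytic at $z_0$, so $1+e^{h(x)+\gamma z_0}=0$. Hence $h(x)=-\gamma\operatorname{Re}z_0$, and all three slopes solve

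$$
\int q(y\mid x)e^{\gamma(y-\operatorname{Re}z_0)}dy=\operatorname{pr}(R=0\mid x).
$$

The left side is strictly convex in $\gamma$ on the interval where it is finite, a contradiction.

(b) For $\gamma$ between $0$ and $\gamma_0$, the integral in (8) is finite. Define $h$ and $f$ by (8). Then $f$ is a density, and it is analytic in the strip because $q$ is. ∎

### A.2 Three lemmas

In A.2 and A.3, the constants $C,c>0$ depend only on $d,w,\Theta,\chi,B,\lambda$. Freeze the phase of $\Psi_n$ at $\theta_*$ by setting

$$
H_n(\theta)(v)=\mathbb P_n\big[R\,K(L_\theta)\exp(iTL_*/\gamma_*+iv^\top X)\big].
$$

Let $H(\theta)$ be the corresponding expectation under $P$.

We have $|\Psi_n(\theta)(v)|=|H_n(\theta)(v+v_0)|$, where $v_0=T(\beta/\gamma-\beta_*/\gamma_*)$. A shift by $t$ changes the Cauchy density by a factor of at most $(1+|t|)^2$. Hence

$$
(1+CT|\theta-\theta_*|)^{-d}\|H_n(\theta)\|\le D_n(\theta)\le(1+CT|\theta-\theta_*|)^{d}\|H_n(\theta)\|. \tag{9}
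$$

Define

$$
S(\theta)(v)=-\frac{2\pi i}{\gamma_0}E\Big(f\{\zeta(X)\mid X\}\,K[L_\theta\{X,\zeta(X)\}]\,e^{iv^\top X}\Big).
$$

Since $K(i\pi)=0$, we have $S(\theta_*)=0$.

**Lemma 1.** *For $P\in\mathcal P$, $\theta\in\Theta$, $T>0$ and every $v$,*

$$
|H(\theta)(v)-e^{-\rho T}S(\theta)(v)|\le e^{w^2/2}B\,b(T)+C|\theta-\theta_*|e^{-(\rho+c)T}.
$$

*Proof.* Let $s=\operatorname{sign}(\gamma_0)$ and $j=(1-s)/2$. For either sign,

$$
\frac{K(L_\theta)}{1+e^{L_0}}=e^{jL_\theta}W(L_\theta)+s\,W(L_\theta)\frac{e^{L_\theta}-e^{L_*}}{1+e^{L_*}}. \tag{10}
$$

Fix $x$ and integrate each term against $f(y\mid x)\exp(iTL_*/\gamma_*)\,dy$.

For the first term, note that $e^{j\ell}W(\ell)=e^{jw^2/2}E\exp\{iN(\ell-jw^2)/w\}$. By Fubini's theorem and (3), its integral has modulus at most

$$
e^{w^2/2}B\,E\chi(T+\gamma N/w)\le e^{w^2/2}B\,b(T).
$$

For the second term, choose $c>0$ with $\pi/\underline\gamma+c<a$ and $c\bar\gamma\le\pi$. Move the contour to $\operatorname{Im}z=\rho+c$. The vertical sides vanish in the limit, because $f$ is bounded and $W$ has Gaussian decay. The only possible pole crossed is $\zeta(x)$, where $1+e^{L_*}$ has derivative $-\gamma_*$. It contributes

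$$
-\frac{2\pi i}{\gamma_0}e^{-\rho T}f\{\zeta(x)\mid x\}\,K[L_\theta\{x,\zeta(x)\}].
$$

On the new line, $\operatorname{Im}L_*\in[\pi+c\underline\gamma,2\pi]$, so $|1+e^{L_*}|\ge C^{-1}(1+e^{\operatorname{Re}L_*})$. With $\ell=\operatorname{Re}L_\theta$, we also have

$$
|e^{L_\theta}-e^{L_*}|\le|L_\theta-L_*|(e^{\ell}+e^{\operatorname{Re}L_*}),\qquad |L_\theta-L_*|\le C|\theta-\theta_*|(1+|x|+|\ell|),
$$

and $|W(L_\theta)|\le CW(\ell)$. The integrand on that line is thus bounded by

$$
Ce^{-(\rho+c)T}|\theta-\theta_*|(1+|x|+|\ell|)K(\ell).
$$

Integrate using $dy=d\ell/\gamma$, multiply by $e^{iv^\top x}$, and average over $X$. ∎

**Lemma 2.** *If $P\in\mathcal P$, $\theta\in\Theta$ and $\gamma\le2\gamma_*$, then $\|S(\theta)\|\ge c|\theta-\theta_*|$.*

*Proof.* Otherwise there are laws $P_m\in\mathcal P$ and points $\theta_m\ne\theta_{*m}$ with $\gamma_m\le2\gamma_{*m}$, along which the ratio tends to zero. Put $\mu_m(dx)=f_m\{\zeta_m(x)\mid x\}P_m(dx)$. These complex measures satisfy $\int(1+|x|^2)\,d|\mu_m|\le C$.

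Pass to a subsequence along which $\mu_m\to\mu$ weakly and

$$
\theta_{*m}\to\theta_*,\qquad\theta_m\to\theta,\qquad \frac{\theta_m-\theta_{*m}}{|\theta_m-\theta_{*m}|}\to u.
$$

By the moment bound, $\int g_m\,d\mu_m\to\int g\,d\mu$ whenever continuous functions $g_m$ converge locally uniformly to $g$ and $|g_m(x)|\le C(1+|x|)$. By dominated convergence in $v$, the inequality $\lambda(P_m)\ge\lambda$ passes to the limit. Hence no nonzero real affine function vanishes $|\mu|$-almost everywhere.

Take $g_m(x)=K[L_{\theta_m}\{x,\zeta_m(x)\}]/|\theta_m-\theta_{*m}|$. The identity

$$
L_\theta\{x,\zeta(x)\}=i\pi+(1,x^\top,\zeta(x))(\theta-\theta_*) \tag{11}
$$

and the boundedness of $K'$ on horizontal strips give $|g_m|\le C(1+|x|)$. The $g_m$ converge locally uniformly to a function $g$. The Fourier transform of $g\,d\mu$ is zero, so $g=0$ almost everywhere for $|\mu|$. There are two cases.

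* If $\theta=\theta_*$, then $g(x)=K'(i\pi)\,(1,x^\top,\zeta(x))u$, and $K'(i\pi)=-e^{\pi^2/(2w^2)}\ne0$.
* If $\theta\ne\theta_*$, then $g(x)=0$ forces (11) to be an odd multiple of $i\pi$. Its imaginary part is $\pi\gamma/\gamma_*\in(0,2\pi]$, so it equals $i\pi$.

In both cases $(1,x^\top,\zeta(x))u=0$ almost everywhere for $|\mu|$. The imaginary part shows that the last coordinate of $u$ is zero. The remaining coordinates then define a nonzero real affine function that vanishes $|\mu|$-almost everywhere, a contradiction. ∎

**Lemma 3.** *Let $U_n=H_n-E_QH_n$. Under the conditions of Theorem 2, for every $\epsilon>0$,*

$$
E\sup_{\theta\in\Theta,\,|\theta-\theta_*|\le\epsilon}\|U_n(\theta)-U_n(\theta_*)\|^2\le\frac{C\epsilon^2}n,\qquad E\sup_{\theta\in\Theta}\|H_n(\theta)-H(\theta)\|^2\le C\eta^2.
$$

*Proof.* On $\Theta$ we have $|y|\le C(1+|x|+|L_\theta|)$, so $|\nabla_\theta K(L_\theta)|\le C(1+|x|)$.

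We use the following case of Theorem 2.14.1 of van der Vaart and Wellner (1996). If $|g_\theta-g_{\theta'}|\le G|\theta-\theta'|$ for $\theta,\theta'$ in a subset of $\mathbb R^k$ containing $\theta_*$, then

$$
E\sup_{|\theta-\theta_*|\le\epsilon}|(\mathbb P_n-Q)(g_\theta-g_{\theta_*})|^2\le C_k\,\epsilon^2E_Q(G^2)/n.
$$

Apply this for each $v$ to the real and imaginary parts, and integrate over $\nu$. This gives the first bound. Since $K$ is bounded, $E\|U_n(\theta_*)\|^2\le C/n$ and $|E_QH_n-H|\le C\eta$. The second bound follows by taking $\epsilon$ to be the diameter of $\Theta$. ∎

### A.3 Proofs of Theorem 2 and Proposition 1

Let $\mathcal E_n=\sup_\Theta\|H_n-H\|+e^{w^2/2}B\,b(T)$. By Lemma 3 and (5), $\mathcal E_n=O_p(\eta)$ uniformly. Lemma 1 gives $D_n(\theta_*)\le\mathcal E_n$. For large $n$ and all $\theta\in\Theta$ with $\gamma\le2\gamma_*$, Lemmas 1 and 2 and (9) give

$$
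c\,e^{-\rho T}|\theta-\theta_*|\le(1+CT|\theta-\theta_*|)^dD_n(\theta)+\mathcal E_n. \tag{12}
$$

Fix $M$, work on the event $\mathcal E_n\le M\eta$, and put $t=|\hat\theta-\theta_*|$. By (4),

$$
D_n(\hat\theta)+\eta T(\hat\gamma-\gamma_*)\le M\eta.
$$

Thus $\hat\gamma\le\gamma_*+M/T\le2\gamma_*$ for large $n$, and $D_n(\hat\theta)\le\eta(M+Tt)$. Now (12) yields

$$
t\le C_M\,r_n(1+Tt)^{d+1}. \tag{13}
$$

Since $t$ is bounded, (13) and (5) give $Tt=O(r_nT^{d+2})\to0$ uniformly. Substituting this back into (13) gives $t\le2^{d+1}C_Mr_n$ for large $n$. This proves Theorem 2.

For Proposition 1, the second term of (10) vanishes at $\theta_*$. Hence $\|H(\theta_*)\|\le e^{w^2/2}B\,b(T)$, using only (1) and (3).

The summands of $H_n(\theta_*)$ have norm at most $K_w=1+e^{w^2/2}$. Therefore $E\|U_n(\theta_*)\|\le K_w/\sqrt n$, and changing one observation changes this norm by at most $2K_w/n$. By the bounded differences inequality, the norm exceeds its mean by $t$ with probability at most $\exp\{-nt^2/(2K_w^2)\}$. This gives the coverage.

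Under (5), $D_n=O(\eta)$ on $\mathcal C_n$. The last claim then follows from (12) by the argument that led to (13). ∎

### A.4 Proof of Theorem 3

(a) By (11) and dominated convergence, $S(\theta_*+u)=J^\top u+o(|u|)$ in $L^2(\nu)$. Lemma 2 then shows that $A$ is positive definite.

Put $\Xi_n=\sqrt nH_n(\theta_*)$, so that $\|\Xi_n\|=O_p(1)$. By Lemmas 1 and 3, (9) and $Tr_n\to0$,

$$
\sqrt n\,D_n(\theta_*+r_nu)=\|\Xi_n+J^\top u\|+o_p(1),
$$

uniformly for bounded $u$. On such sets, $\sqrt n$ times the penalty varies by $O(Tr_n)=o(1)$.

The minimizer of $\|\Xi_n+J^\top u\|$ over real $u$ is $u_n=-A^{-1}\operatorname{Re}\int\bar J\,\Xi_n\,d\nu=O_p(1)$, and

$$
\|\Xi_n+J^\top u\|^2=\|\Xi_n+J^\top u_n\|^2+(u-u_n)^\top A(u-u_n).
$$

Together with Theorem 2, this gives $(\hat\theta-\theta_*)/r_n=u_n+o_p(1)$.

Next,

$$
\operatorname{Re}\int\bar J\,\Xi_n\,d\nu=\sqrt n\,\mathbb P_n\big[R\,K(L_*)\operatorname{Re}\{e^{iTL_*/\gamma_*}\Gamma(X)\}\big].
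$$

The summands are bounded and have mean $O\{b(T)\}=o(n^{-1/2})$. For their second moments, use $2\operatorname{Re}(z)\operatorname{Re}(z)^\top=\operatorname{Re}(z\bar z^\top)+\operatorname{Re}(zz^\top)$. The first term gives $\Omega$. The second has expectation tending to zero, by the Riemann–Lebesgue lemma applied conditionally on $X$. The Lindeberg theorem now gives the limit.

If $u^\top\Omega u=0$, then $u^\top\Gamma(X)=0$ almost surely. By Fubini's theorem, $u^\top Au$ is a constant multiple of

$$
E\big[f\{\zeta(X)\mid X\}\,(1,X^\top,\zeta(X))u\;u^\top\Gamma(X)\big].
$$

This is zero, so $u=0$.

(b) For large $T$, the map $\theta\mapsto\min(e^{sL_\theta},T)$ is Lipschitz on $\Theta$ with constant $CT^2(1+|x|)$. Replacing $\hat\theta$ by $\theta_*$ in (7) therefore costs $O_p(T^2r_n)=o_p(1)$. Replacing $\mathbb P_n$ by $E$ costs $O_p(T/\sqrt n)=o_p(1)$. What remains is

$$
\big\|E[\{\omega_{s,T}(X)-1\}e^{iv^\top X}]\big\|,\qquad \omega_{s,T}(X)=E\{R+R\min(e^{sL_*},T)\mid X\}.
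$$

As $T\to\infty$, $\omega_{s,T}$ increases to $1$ for the true sign and to $E(e^{-L_0}\mid X)$ for the other sign. For the true sign the norm thus tends to zero.

Suppose that it also tends to zero along a subsequence for the other sign. By Fourier inversion and the Cauchy–Schwarz inequality, $E[\{\omega_{s,T}(X)-1\}\phi(X)]\to0$ for every smooth, compactly supported $\phi\ge0$. Monotone convergence then gives $E(e^{-L_0}\mid X)=1$ almost surely, which is the excluded case.

(c) We may assume that the sign is correct. Consider $\gamma_0>0$, the other case being symmetric. For bounded $X$ and $\theta$ near $\theta_0$, the function $(1+e^{L_\theta})1(Y\le y)$ and its gradient are bounded. Hence $\hat F(y)-F(y)=O_p(r_n+n^{-1/2})=O_p(r_n)$.

For the mean, take a small neighbourhood of $\theta_0$. On it, $e^{L_\theta}\le Ce^{L_0+|L_0|}$. The supremum of $Re^{L_\theta}|Y||Z|$ over this neighbourhood therefore has expectation at most $CE\{(1+Y^2)(1+e^{L_0})\}$. The mean value theorem and the uniform law of large numbers give

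$$
\hat\tau-\tau=\{g+o_p(1)\}^\top(\hat s\hat\theta-\theta_0)+O_p(n^{-1/2}).
$$

The claims follow because $n^{-1/2}=o(r_n)$. ∎

### A.5 Proof of Theorem 4

Here $f$ is the normal conditional density under $P_0$. Constants $C$ may depend on $P_0$, $\chi$ and $\kappa$, but not on $\eta$, $x$ or $c\in(0,1]$.

In case (a) put $T=a^{-1}\log(1/\eta)$, and in case (b) put $T=\kappa\{2\log(1/\eta)\}^{1/2}$. In both cases $\delta=c\eta/\epsilon$, where $\epsilon=e^{-\rho T}$, and $\delta T\to0$.

*Step 1: an entire approximation to the logistic function.* We have

$$
\Lambda(\ell):=\frac{e^\ell}{1+e^\ell}=\frac12+\int_0^\infty\frac{\sin t\ell}{\sinh\pi t}\,dt.
$$

For $T\ge\gamma_0$, the part of the integral beyond $T/\gamma_0$ has modulus at most $\epsilon$. Hence the entire function

$$
\Lambda_T(\ell)=\frac12+\frac1{1+2\epsilon}\int_0^{T/\gamma_0}\frac{\sin t\ell}{\sinh\pi t}\,dt
$$

satisfies $0\le\Lambda_T\le1$ and $|\Lambda_T-\Lambda|\le2\epsilon$ on the real line. From $|\sin z|\le\min(1,|z|)e^{|\operatorname{Im}z|}$ we also get

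$$
|\Lambda_T(\ell+i\gamma_0\xi)|\le C(1+|\ell|+|\xi|)\,I(\xi),\qquad I(\xi)=1+\int_0^Te^{(|\xi|-\rho)t}dt. \tag{14}
$$

*Step 2: the alternative law.* Choose a constant $y_0$ such that $\int f\Lambda(L_0)(y_0-y)\,dy\ge1$ for all $x$. This is possible because $X$ and $m$ are bounded. Put

$$
\Delta=\delta(y-y_0),\qquad G(y\mid x)=f(y\mid x)\Lambda_T(L_0)(e^\Delta-1),\qquad \omega(x)=-\int G(y\mid x)\,dy.
$$

Then $f+G\ge0$. Also,

$$
\omega(x)=\delta\Big\{\int f\Lambda(L_0)(y_0-y)\,dy+O(\epsilon+\delta)\Big\},
$$

so $0\le\omega\le C\delta$ for small $\eta$.

Let $P_\eta$ have the same law of $X$ as $P_0$, the linear predictor $L_0+\Delta$, and the conditional density

$$
f_\eta(y\mid x)=f(y\mid x)+G(y\mid x)+\omega(x)\phi_V(y-1/\eta),
$$

where $\phi_V$ is the $N(0,V)$ density. When $d=0$, one may instead choose a bounded $y_0$ that makes $\omega=0$.

*Step 3: the observed laws are close.* Under $P_0$,

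$$
q=\frac{f\{1+\Lambda(L_0)(e^\Delta-1)\}}{1+e^{L_0+\Delta}}.
$$

Put $\tilde q=(f+G)/(1+e^{L_0+\Delta})$. Then $|\tilde q/q-1|\le2\epsilon(e^{|\Delta|}-1)$, and so

$$
\int\frac{(\tilde q-q)^2}{q}\,dy\le C\epsilon^2\delta^2=Cc^2\eta^2.
$$

The last term of $f_\eta$ adds observed mass at most $Ce^{-\gamma_0/\eta}$. The two values of $\operatorname{pr}(R=0\mid x)$ thus differ by at most $C(c\eta+e^{-\gamma_0/\eta})$, and the value under $P_0$ is bounded away from zero. The squared Hellinger distance is therefore at most $C(c^2\eta^2+e^{-\gamma_0/\eta})$. This is below $\eta^2/4$ for small $c$ and $\eta$.

*Step 4: membership of the class.* The two normal terms of $f_\eta$ satisfy (3) for large $B$. It remains to bound $\hat G(t)=\int e^{ity}G(y\mid x)\,dy$. Shift the contour by $i\xi\operatorname{sign}(t)$, where $\xi\ge0$. By (14) and the identity $|f(y+i\xi\mid x)|=f(y\mid x)e^{\xi^2/(2V)}$,

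$$
|\hat G(t)|\le C\delta(1+\xi^2)\,I(\xi)\exp\{\xi^2/(2V)-\xi|t|\}.
$$

In case (a), take $\xi=a$. Since $\delta I(a)\le C\delta e^{(a-\rho)T}=Cc$, we obtain $|\hat G(t)|\le Ce^{-a|t|}$.

In case (b), take $\xi=\sigma^2|t|$, and choose $\kappa_1$ with $\kappa<\kappa_1<(\sigma^{-2}-V^{-1})^{1/2}$. Since $I(\xi)\le2Te^{\xi T}$,

$$
e^{\sigma^2t^2/2}|\hat G(t)|\le C\delta T\sup_{\xi\ge0}e^{\xi T-\kappa_1^2\xi^2/2}=C\delta T\,\eta^{-\kappa^2/\kappa_1^2}.
$$

The right side tends to zero because $\delta T=\eta^{1-o(1)}$. Thus (3) holds in both cases.

The pole $\zeta_\eta(x)$ of the new mechanism converges uniformly to $\zeta(x)$, and its imaginary part is at most $\rho$. By (14), $|G\{\zeta_\eta(x)\mid x\}|\le C\delta T\to0$. Hence $f_\eta\{\zeta_\eta(x)\mid x\}\to f\{\zeta(x)\mid x\}$ uniformly, and $\lambda(P_\eta)\to\lambda(P_0)>0$. The new parameter lies in $\Theta$ for small $\eta$. This proves (a) and (b).

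*Step 5: below the threshold.* For (c), repeat Steps 2 and 3 with $\Lambda$ in place of $\Lambda_T$, with $\epsilon=0$, and with a small fixed $\delta=c$. Now $\tilde q=q$, so the squared Hellinger distance is at most $Ce^{-\gamma_0/\eta}$.

To bound $\hat G(t)$, shift the contour by $2i\rho\operatorname{sign}(t)$. This crosses one simple pole, at distance $\rho$ from the real line. It gives $|\hat G(t)|\le Ce^{-\rho|t|}\le Ce^{-a|t|}$, so (3) holds.

Finally, take $\eta=n^{-1/2}$ in any of the three cases. The total variation distance between the two $n$-sample laws is at most $\sqrt n\,\eta/2=1/2$. Every test between them therefore has error probabilities summing to at least $1/2$. Apply this to the test that selects the slope nearer to the estimate. ∎

## References

Achieser, N. I. (1956). *Theory of Approximation*. Ungar.

Ai, C., Linton, O. and Zhang, Z. (2020). A simple and efficient estimation method for models with non-ignorable missing data. *Statistica Sinica* 30.

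Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics* 20.

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics* 38.

Cheng, M., Xu, Y., Tian, Q. and Li, P. (2026). A goodness-of-fit test for the logistic propensity score model under nonignorable missing data. arXiv:2604.21110.

Elliott, G., Kudrin, N. and Wüthrich, K. (2022). Detecting p-hacking. *Econometrica* 90.

Faridani, S. (2025). When is p-hacking detectable? arXiv:2506.20035.

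Lee, D., Morikawa, K. and Kim, J. K. (2026). A semiparametric model approach to data integration under missing not at random. arXiv:2610.41937.

Li, P., Qin, J. and Liu, Y. (2025). Instability of inverse probability weighting methods and a remedy for non-ignorable missing data. arXiv:2507.17137.

Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *Journal of the American Statistical Association* 111.

Morikawa, K. and Kim, J. K. (2021). Semiparametric optimal estimation with nonignorable nonresponse data. *Annals of Statistics* 49.

Qin, J., Leung, D. and Shao, J. (2002). Estimation with survey data under nonignorable nonresponse or informative sampling. *Journal of the American Statistical Association* 97.

Shao, J. and Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. *Biometrika* 103.

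Song, M. (2024). Identification and inference in general bunching designs. arXiv:2411.03625.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica* 24.
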